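\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\Ot}{\widetilde{O}}

\title{Coefficientwise stable inversion of power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse $1+c_1x+c_2x^2+\cdots$ of a real power series $p(x)$ is usually
computed by substitution. A bound of Navarrete and Viswanath asserts that
this method is stable in every coefficient. We show that the bound fails for
a five-term polynomial, determine the precision that substitution needs, and
give an algorithm that satisfies a stronger bound. Let $\omega_k(\epsilon)$
be the largest change in $c_k$ caused by relative changes of at most
$\epsilon$ in the data. For $p$ of degree at most $d$, substitution needs
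$\Theta(\min(d,\sqrt n)\log(1/\epsilon))$ bits in the worst case to find
every $c_k$, $k\le n$, to within $\omega_k(\epsilon)$; here $d\ge6$,
$n\ge26$ and $\epsilon\le(20n)^{-4}$. Our algorithm takes any $t$-bit data
and returns $t$-bit coefficients with errors at most $\omega_k(2^{-t})$. It
is randomized, and up to logarithmic factors its expected bit cost is that
of $n^2$ operations in the working precision. Overflow and underflow are
excluded throughout.
\end{abstract}

\section{Introduction}

Let $p(x)=1+b_1x+b_2x^2+\cdots$ be a formal power series with real
coefficients, and let $q(x)=1+c_1x+c_2x^2+\cdots$ be its inverse. We ask
whether $c_1,\dots,c_n$ can be computed as accurately as the data determine
them. The measure of that accuracy is
\[
\omega_k(\epsilon)=\max\bigl\{|c_k(\tilde b)-c_k(b)|\;:\;
\tilde b_j\in\mathbb R,\ |\tilde b_j-b_j|\le\epsilon|b_j|
\text{ for all }j\bigr\}.
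\]
If $u$ is the unit roundoff, an uncertainty of one rounding error in each
$b_j$ leaves $c_k$ uncertain by $\omega_k(u)$.

The usual method is the recurrence
\begin{equation}\label{rec}
c_k=-b_k-c_1b_{k-1}-\cdots-c_{k-1}b_1,
\end{equation}
evaluated from left to right. It is substitution in a triangular Toeplitz
system, and so it falls under the analysis of Wilkinson \cite{Wil} and
Higham \cite[Ch.~8]{Hig}. Mezzarobba \cite{Mez} has developed error analyses
of such recurrences by majorant series, and he points out that the classical
backward error does not respect their structure. Structured componentwise
condition numbers can be far smaller than unstructured ones \cite{Rump}. The
classical analysis therefore does not compare the error with $\omega_k$.

Navarrete and Viswanath \cite{NV} took up the comparison between rounding
error and conditioning. Write $b=p-1$, and let absolute values and
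inequalities of series be coefficientwise. They proved
\begin{equation}\label{NVcond}
\sum_{k\ge1}\omega_k(u)x^k\le\frac{u|q^2|\,|b|}{1-u|q|\,|b|}.
\end{equation}
Their main result, Theorem 3.1 in the form given in their Section 3.2, states
that the computed series $\hat q$ satisfies, through degree $n$,
\begin{equation}\label{NV}
|\hat q-q|\le\frac{2(n+1)u|q^2|\,|b|}{1-2(n+1)u|q|\,|b|}.
\end{equation}
They concluded that the recurrence is stable. (We refer to the arXiv text.
The abstract of the journal version states the same conclusion.)

In Section 2, we show that \eqref{NV} and this conclusion are false. For
example, let $p=1-x-128x^9+256x^{10}-128x^{11}$ and $u=2^{-53}$. Then
$\omega_k(u)\le3\cdot10^{-8}|c_k|$ for every $k\le80$. Yet in double
precision the recurrence makes a relative error of at least $1/2$ in
$c_{79}$ or $c_{80}$.

In Section 3, we prove a bound that holds for every series and compares the
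error with $\omega_k$ itself. If $p$ has degree $d$, the errors are at most
$\omega_k(\epsilon)$ once the recurrence carries
$O(\min(d,\sqrt n)\log(n/\epsilon))$ bits. The examples of Section 2 show
that this order is optimal when $d\ge6$, $n\ge26$ and
$\epsilon\le(20n)^{-4}$. For series with regular coefficients, such as $e^x$
and $1+\log(1+x)$, we show that $O(\log(n/\epsilon))$ bits are enough.

In Section 4, we obtain the extra precision at almost no extra asymptotic
cost. For data with $t$-bit significands and $E$-bit exponents, a randomized
algorithm returns $t$-bit numbers that always satisfy
\begin{equation}\label{goal}
|\hat c_k-c_k|\le\omega_k(u),\qquad u=2^{-t},\quad 1\le k\le n.
\end{equation}
By \eqref{NVcond}, this implies \eqref{NV} with $1$ in place of $2(n+1)$. The
expected cost is $\Ot(n^2(t+E))$ bit operations, where $\Ot$ hides
logarithmic factors. That is also the cost of \eqref{rec} for a dense series
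in the working precision. A variant is mixed forward-backward stable in every
coefficient with probability at least $1-u$.

Exact rational arithmetic also achieves \eqref{goal}. However, the exact
$c_n$ can have on the order of $n(t+2^E)$ bits, so that approach matches our
cost bound only for narrow exponent ranges. The nearly linear multiplication
algorithms of van der Hoeven \cite{vdH08} and Bui \cite{Bui} allow wide
ranges, but they measure error against the Newton polygon and not against
the sensitivity of each coefficient. Our multiplication step instead adapts
an algorithm of Kasliwal, Polak and Sharma \cite{KPS} for the 3SUM problem.

\section{Inversion of a five-term polynomial}

We first fix conventions. A $t$-bit floating point number is $a2^e$ with $a$
and $e$ integers and $|a|<2^t$. Operations are rounded to nearest, there is
no overflow or underflow, and $u=2^{-t}$. Rounding satisfies
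$|\fl(z)-z|\le u|z|/(1+u)$ \cite[\S4.2.2]{Knu}. We take $n\ge2$ and truncate
series after $x^n$. The coefficient of $x^k$ in $f$ is $f_k$ or $[x^k]f$.
Each theorem or lemma is stated at the end of the argument that proves it.

A term of \eqref{rec} passes through at most $n$ roundings, in any order of
summation. If $nu\le1/2$, the standard analysis \cite[Ch.~3]{Hig} therefore
gives
\begin{equation}\label{res}
|p\hat q-1|\le\gamma\,|b|\,|\hat q|
\end{equation}
with $\gamma=2nu$.

\subsection{The inverse and its condition}

Let $N\ge4$, let $n=N^2-1$, and let $\lambda\ge2$ be a power of two. Consider
\begin{equation}\label{ex}
p=1-x-\lambda x^N(1-x)^2,\qquad
q=\frac1{1-x}+\sum_{m\ge1}\lambda^mx^{mN}(1-x)^{m-1}.
\end{equation}
Write $k=mN+l$ with $0\le m,l<N$. Put $X_k=\binom{m-1}{l}\lambda^m$ if $l<m$,
and $X_k=0$ otherwise. Then $c_k=1+(-1)^lX_k$, and so
\begin{equation}\label{exc}
|c_k|\ge\max(1,X_k/2),\qquad c_{n-1}=1\pm\lambda^{N-1},\qquad c_n=1.
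\end{equation}

The last step of the recurrence involves a large cancellation. We show that
the cancellation survives perturbation of the data. Put
$\rho=1/(4(n+\lambda))$ and $\epsilon_0=\rho^2/36$. Replace each $b_j$ by
$b_j(1+z_j)$, with $z_j$ complex and $|z_j|\le\epsilon_0$. If $\alpha=1+z_1$
and $y=1-\alpha x$, the perturbed polynomial is $y-\lambda x^Ng$, where
\[
g=\sum_{i=0}^2\binom2i\beta_i(y-1)^i,\qquad
\beta_i=(1+z_{N+i})\alpha^{-i},\qquad|\beta_i-1|\le4\epsilon_0.
\]
The coefficients of $g-y^2$, as a polynomial in $y$, have absolute sum at
most $36\epsilon_0=\rho^2$. The perturbed inverse is
$\sum_{m\ge0}\lambda^mx^{mN}g^my^{-m-1}$. If we expand
$g^my^{-m-1}=\sum_{i<m}f_{mi}y^i$, then
\[
\sum_i|f_{mi}|\le(1+\rho^2)^m,\qquad
\sum_i|f_{mi}|\rho^i\le(2\rho^2)^m\rho^{-m-1}=(2\rho)^m/\rho.
\]

For $i\ge1$ and $l\le n$,
\[
|[x^l]y^{-i}|=\binom{l+i-1}{i-1}|\alpha|^l\le2(n+1)^{i-1}\le2\rho^{1-i}.
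\]
Hence the negative powers of $y$ contribute at most
$\sum_m2(2\rho\lambda)^m\le4$ to a perturbed coefficient $\tilde c_k$. The
other powers in the $m$th term reach only the indices $k=mN+l$ with
$0\le l<m$. There they contribute at most
$(1+\rho^2)^m|\alpha|^lX_k\le2X_k$. By \eqref{exc},
$|\tilde c_k|\le8|c_k|$. We apply the Schwarz lemma to $\tilde c_k-c_k$ on
complex lines through $z=0$. With $\kappa=9/\epsilon_0=72^2(n+\lambda)^2$, we
get
\begin{equation}\label{excond}
\omega_k(\epsilon)\le\kappa\epsilon|c_k|
\qquad(1\le k\le n,\ \epsilon\le1/\kappa).
\end{equation}

\subsection{Failure of the recurrence}

Suppose $\lambda^{N-1}\ge8/u$, and suppose that $\hat c_{n-1}$ has relative
error less than $1/2$. Then $|\hat c_{n-1}|\ge2/u$. Since $b_1=-1$, the last
operation is $\hat c_n=\fl(\sigma+\hat c_{n-1})$ for some floating point
number $\sigma$. Every floating point number of modulus at least $1/u$ is an
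even integer. If $|\sigma|\ge1/u$, the sum is an even integer. If
$|\sigma|<1/u$, the sum has modulus at least $1/u$. In both cases it rounds
to an even integer, whereas $c_n=1$. We have the following theorem.

\begin{thm}\label{thm:ex}
The polynomial \eqref{ex} satisfies \eqref{excond} with
$\kappa=72^2(n+\lambda)^2$. If $\lambda^{N-1}\ge8/u$, the recurrence
\eqref{rec}, evaluated from left to right, makes a relative error of at least
$1/2$ in $c_{n-1}$ or in $c_n$.
\end{thm}

The example in the introduction has $N=9$ and $\lambda=2^7$. With
$\lambda=2$, all the coefficients have relative condition number $O(n^2)$,
and the recurrence fails whenever $t\le\sqrt{n+1}-4$.

To see that \eqref{NV} is false, take $N=4$, $n=15$, $u=8\lambda^{-3}$, and
let $\lambda\to\infty$. Letting $\epsilon\to0$ in \eqref{excond} gives
$|q^2|\,|b|\le\kappa|q|$. The part of \eqref{NV} that is linear in $u$ is
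thus $O(1/\lambda)|q|$. Since $b_j=O(\lambda^{j/4})$, the remaining part has
coefficients $O(u^2\lambda^{15/4})=O(1/\lambda)$. As $|c_k|\ge1$, the bound
would make all relative errors $O(1/\lambda)$, contrary to
Theorem~\ref{thm:ex}. The gap in \cite{NV} is the estimate of
$T_n^{-1}\Delta T_nC_n$ in terms of $|T_n^{-1}C_n|$. The backward error
$\Delta T_n$ is bounded by a Toeplitz matrix, but it need not be Toeplitz and
need not commute with $T_n^{-1}$.

\section{Error bounds and the precision needed for stability}

Now let $p$ be arbitrary, and let $d\ge1$ be its degree after truncation.
Fix $0<\epsilon\le1$ and put
\[
h=\min\bigl(d,\lceil\sqrt n\,\rceil\bigr),\qquad K=100n^2/\epsilon,\qquad
\omega_k=\omega_k(\epsilon).
\]
Let $\hat q$ be any series that satisfies \eqref{res} with
$\gamma\le K^{-3}$. We construct weights $W_k$, bound the error above in
terms of $W_k$, and bound $\omega_k$ below in terms of $W_k$.

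We use the submultiplicative norm $\|f\|=\sum_{k\le n}|f_k|$. In any
submultiplicative norm, the Neumann series shows that
\begin{equation}\label{neu}
\|1/f\|\,\|g\|\le1/2\quad\text{implies}\quad\|1/(f+g)\|\le2\|1/f\|.
\end{equation}

\subsection{Rounding error analysis}

From $\hat q-q=q(p\hat q-1)$ we get
$|\hat q-q|\le\gamma|q|\,|b|\,(|q|+|\hat q-q|)$. Since $b$ has no constant
term, iteration gives the classical bound in series form:
\begin{equation}\label{classical}
|\hat q-q|\le\sum_{i\ge1}\gamma^i|q|^{i+1}|b|^i.
\end{equation}

Split $p=P+H$, where $P=1+b_1x+\cdots+b_Dx^D$. We shall use the two choices
\[
(D,\nu)=(h,h)\qquad\text{and}\qquad(D,\nu)=(d,0).
\]
In both, a sum of more than $\nu$ exponents occurring in $H$ exceeds $n$. In
particular $H^{\nu+1}=0$.

The substitution $x\to rx$, $r>0$, multiplies $b_k$, $c_k$, $\hat c_k$ and
$\omega_k$ by $r^k$, and it preserves \eqref{res}. We may therefore assume
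\begin{equation}\label{scale}
\max_{1\le j\le D}|b_j|\le K,\qquad\min_{|z|\le1}|P(z)|\ge1/K.
\end{equation}
If $P\ne1$, we increase $r$ from $0$ until \emph{one of these is an
equality}. Equality in the second places a pseudozero of $P$, in the spirit
of Mosier \cite{Mos}, on the unit circle. The scaling is used only in the
analysis.

Define
\[
A=\{1\le j\le D:|b_j|\ge K^{-3}\},\qquad
P_0=1+\sum_{j\in A}b_jx^j,\qquad s=P-P_0.
\]
Then $\|s\|\le nK^{-3}\le K^{-2}$, so $|P_0(z)|\ge1/(2K)$ for $|z|\le1$. If
$P\ne1$, the set $A$ is not empty, for otherwise both inequalities in
\eqref{scale} would be strict.

Let $w_j=1$ for $j\in A$, and $w_j=K^3|b_j|$ for all other $j\ge1$. Thus
\begin{equation}\label{w}
K^{-3}w_j\le|b_j|\le Kw_j\ \text{ for all }j,\qquad
w_j\le1\ \text{ for }j\le D.
\end{equation}
Put $W_0=1$, and let $W_k$ be the largest value of $w_{j_1}\cdots w_{j_a}$
over all partitions $k=j_1+\cdots+j_a$. We have $W_iW_j\le W_{i+j}$. Hence
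the series whose coefficients vanish wherever $W_k=0$ form an algebra, with
the submultiplicative norm
\[
\|f\|_W=\sum_{k\le n,\ W_k>0}|f_k|/W_k.
\]

By Cauchy's estimate, the coefficients of $1/P_0$ are at most $2K$ in
modulus. They vanish unless $k$ is a sum of elements of $A$, and then
$W_k\ge1$. So $\|1/P_0\|_W\le3nK$. Also $\|p-P_0\|_W\le nK^{-3}$, and
\eqref{neu} gives $\|q\|_W\le6nK$. Since $\|b\|_W\le nK$, we have
$\gamma\|q\|_W\|b\|_W\le\gamma K^3/2\le1/2$. Summing \eqref{classical} in
this norm yields
\begin{equation}\label{upper}
|\hat c_k-c_k|\le\gamma K^5W_k.
\end{equation}

\subsection{Condition analysis}

To bound $\omega_k$ from below we use derivatives of high order. Fix
$1\le k\le n$. The perturbation $b_j\to(1+\epsilon)^{j/k}b_j$, $j\le k$,
multiplies $c_k$ by $1+\epsilon$. Therefore
\begin{equation}\label{euler}
\epsilon|c_k|\le\omega_k(\epsilon).
\end{equation}

Consider
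\[
F(z_0,\dots,z_n)=[x^k]\Bigl(1+z_0+\sum_{j=1}^nb_j(1+z_j)x^j\Bigr)^{-1}.
\]
For $z_0=0$ this is a polynomial of degree at most $n$. By \eqref{euler} it
is bounded by $2\omega_k/\epsilon$ on $[-\epsilon,\epsilon]^n$. Bernstein's
inequality for ellipses implies that a polynomial of degree at most $n$,
bounded by $1$ on $[-1,1]$, is bounded by
$(\rho+\sqrt{1+\rho^2})^n\le e^{n\rho}$ on the disc $|z|\le\rho$. We apply
this to each variable in turn with $\rho=n^{-2}$. It gives
$|F(0,z_1,\dots,z_n)|\le2e\,\omega_k/\epsilon$ for complex
$|z_j|\le\epsilon/n^2$. Moreover,
\[
F(z_0,\dots,z_n)=\frac1{1+z_0}\,
F\Bigl(0,\frac{z_1-z_0}{1+z_0},\dots,\frac{z_n-z_0}{1+z_0}\Bigr).
\]
So $|F|\le6\omega_k/\epsilon\le K\omega_k$ when $|z_j|\le3/K$ for all
$j\ge0$.

Let $\mu$ be complex with $|\mu|\le2/K$. Let $k=l+j_1+\cdots+j_a$, with
$l\ge0$ and all $j_i\ge1$, and let $m\ge a\ge0$. At the point
$(-\mu,0,\dots,0)$,
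\[
\partial_0^{m-a}\partial_{j_1}\cdots\partial_{j_a}F
=(-1)^mm!\,b_{j_1}\cdots b_{j_a}\,[x^l](p-\mu)^{-m-1}.
\]
Cauchy's estimate on the polydisc of radius $1/K$ about this point gives
\begin{equation}\label{cauchy}
|b_{j_1}\cdots b_{j_a}|\,\bigl|[x^l](p-\mu)^{-m-1}\bigr|\le K^{m+1}\omega_k.
\end{equation}

Each part $j_i$ costs a factor $K$ in \eqref{cauchy}, and a partition may
have $n$ parts. We want to absorb most of them into $l$. For $m\ge1$, call an
integer $l\ge0$ \emph{$m$-admissible} if
\begin{equation}\label{adm}
|b_{j_1}\cdots b_{j_a}|\le K^{12m+2\nu+9}\omega_k
\end{equation}
whenever $0\le a\le m$ and $1\le k=l+j_1+\cdots+j_a\le n$. By \eqref{cauchy}
with $\mu=0$, the integer $0$ is $m$-admissible.

Assume $P\ne1$, and put $J=\max A$ and $\delta=\gcd A$. Given an integer
$0\le L\le n$, we look for an $m$-admissible multiple of $\delta$ in
$(L-J,L]$.

\medskip\noindent\emph{Equality in the first part of \eqref{scale}.}
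Here $|b_i|=K$ for some $i\in A$. Let $l=\tau i$ be the largest multiple of
$i$ not exceeding $L$. Apply \eqref{cauchy} with $\mu=0$, with remainder $0$,
and with the $a+\tau$ parts $j_1,\dots,j_a,i,\dots,i$. We get
$K^\tau|b_{j_1}\cdots b_{j_a}|\le K^{a+\tau+1}\omega_k$, which implies
\eqref{adm}.

\medskip\noindent\emph{Equality in the second part of \eqref{scale}.}
Let $\zeta$ minimize $|P_0(z)|$ on the closed unit disc. Put
$\mu=P_0(\zeta)$ and $G=P_0-\mu$. Then
\[
1/(2K)\le|\mu|\le2/K,\qquad G(\zeta)=0,\qquad\|G\|\le2nK.
\]

We first find a large coefficient of $y=G^{-m-1}$. Let
$Y=\sum_{l\le L}y_lx^l$. Since $Gy'+(m+1)G'y=0$, we have the following
identity of polynomials, without truncation:
\[
(G^{m+1}Y)'=G^m\sum_{l\le L<l+j}\bigl(l+(m+1)j\bigr)G_jy_l\,x^{l+j-1}.
\]
The polynomial $G^{m+1}Y$ equals $1$ at $0$ and vanishes at $\zeta$.
Integration along the segment between these points gives
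\[
1\le(m+1)\|G\|^{m+1}\sum_{L-J<l\le L}|y_l|,
\]
where $y_l=0$ for $l<0$. We have $(m+1)J\|G\|^{m+1}\le K^{2m+2}/2$. Thus some
$l\ge0$ in $(L-J,L]$ satisfies
\begin{equation}\label{large}
|y_l|\ge2K^{-2m-2}.
\end{equation}
It is a multiple of $\delta$, because $G$ is a polynomial in $x^\delta$.

Next we bound $R=1/(P-\mu)$. By the minimum modulus principle,
$|P_0(z)|>|\mu|$ in the open disc. So $\phi=(P_0+\mu)/(P_0-\mu)=1+2\mu/G$ has
positive real part there. Carath\'eodory's inequality for such functions
gives $|\phi_i|\le2\operatorname{Re}\phi(0)\le4$ for $i\ge1$. Hence all
coefficients of $1/G$ are at most $4K$ in modulus, and $\|1/G\|\le6nK$. As
$P-\mu=G+s$, \eqref{neu} gives $\|R\|\le12nK$. In particular,
$2\|R\|\le K^2$ and $2\|s\|\,\|R\|\le1/K$.

Finally we pass from $G$ to $p-\mu$. In the expansion
\[
y=(P-\mu-s)^{-m-1}=\sum_{i\ge0}\binom{m+i}{i}s^iR^{m+i+1},
\]
the $i$th term has norm at most
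$\frac12(2\|R\|)^{m+1}(2\|s\|\,\|R\|)^i\le\frac12K^{2m+2-i}$. The terms with
$i\ge4m+4$ therefore have total norm at most $K^{-2m-2}$. In the other terms
we write $R=(p-\mu-H)^{-1}$ and expand in powers of $H$. By \eqref{large},
\[
K^{-2m-2}\le\sum_{i=0}^{4m+3}\sum_{v=0}^{\nu}
\frac{(m+i+v)!}{m!\,i!\,v!}\,
\bigl|[x^l]s^iH^v(p-\mu)^{-m-i-v-1}\bigr|.
\]
The multinomial coefficient is at most $3^{m+i+v}$. The series $s^iH^v$ is a
sum of at most $n^{i+v}$ products, each of $i+v$ terms $b_jx^j$. Multiply the
inequality by $|b_{j_1}\cdots b_{j_a}|$, and apply \eqref{cauchy} to each
product with $m+i+v$ in place of $m$. The result is
\[
K^{-2m-2}|b_{j_1}\cdots b_{j_a}|
\le K\omega_k\sum_{i,v}(3nK)^{m+i+v}
\le4K(3nK)^{5m+\nu+3}\omega_k\le K^{10m+2\nu+7}\omega_k,
\]
which is \eqref{adm}. The two cases together prove the following.

\begin{lem}\label{lem:window}
Suppose $P\ne1$ and the series is scaled as in \eqref{scale}, with one
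equality. For all integers $m\ge1$ and $0\le L\le n$, the interval $(L-J,L]$
contains an $m$-admissible multiple of $\delta$.
\end{lem}

\subsection{Comparison of error and condition}

Among any $J$ integers there is a nonempty subfamily whose sum is divisible
by $J$, since two of the $J+1$ partial sums agree modulo $J$. We use this in
an exchange argument familiar from the knapsack problem \cite{GG}.

Take $(D,\nu)=(h,h)$, and let $1\le k\le n$ with $W_k>0$. We claim that there
is a decomposition
\begin{equation}\label{decomp}
k=l+j_1+\cdots+j_a,\qquad a\le4h,\qquad w_{j_1}\cdots w_{j_a}=W_k,
\end{equation}
in which $l$ is $4h$-admissible. A partition attaining $W_k$ has at most $h$
parts greater than $h$. If $P=1$ it has no other parts, and we take $l=0$.

If $P\ne1$, choose a partition attaining $W_k$ with the fewest parts
different from $J$. Fewer than $J$ of its parts are at most $h$ and different
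from $J$. Otherwise some of them could be exchanged for copies of $J$, and by
\eqref{w} the weight would not decrease. So the partition consists of $\tau$
copies of $J$ and at most $2h$ other parts. If $\tau\le J$, we again take
$l=0$.

If $\tau>J$, apply Lemma~\ref{lem:window} with $m=4h$ and $L=(\tau-J)J$. For
the resulting $l$, the number $\tau J-l$ is a multiple of $\delta$ in
$[J^2,J^2+J)$. Sums of elements of $A$ represent all multiples of $\delta$
modulo $J$. A shortest sum representing $\tau J-l$ has fewer than $J$ terms,
and so its value is less than $J^2$. Adding at most $J$ copies of $J$ makes
it equal to $\tau J-l$. Thus $\tau J$ is the sum of $l$ and at most $2h$
elements of $A$, each of weight $1$. This proves \eqref{decomp}.

From \eqref{w}, \eqref{adm} and \eqref{decomp},
\begin{equation}\label{lower1}
W_k\le K^{12h}|b_{j_1}\cdots b_{j_a}|\le K^{62h+9}\omega_k.
\end{equation}
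The outer inequality is trivial when $W_k=0$.

If the coefficients are regular, one part is enough. Define
\[
\Gamma=\max_{1\le i\le j\le d}\frac{|b_j|^{i/j}}{|b_i|}\ \ge1,
\]
with $\Gamma=\infty$ if one of $b_1,\dots,b_d$ vanishes. This number is
unchanged by scaling. Suppose it is finite, and take $(D,\nu)=(d,0)$, so that
$W_k\le1$. Lemma~\ref{lem:window} gives a $1$-admissible $l$ with
$0\le k-l<J$. If $l=k$, then \eqref{adm} reads $1\le K^{21}\omega_k$.
Otherwise $j=k-l$ satisfies
$K^{-3}/\Gamma\le|b_J|^{j/J}/\Gamma\le|b_j|\le K^{21}\omega_k$. In both
cases,
\begin{equation}\label{lower2}
W_k\le\Gamma K^{24}\omega_k.
\end{equation}
Combining \eqref{upper} with \eqref{lower1} and with \eqref{lower2}, we
obtain the bound that replaces \eqref{NV}.

\begin{thm}\label{thm:main}
Let $p$ be a real power series with constant term $1$ whose truncation after
$x^n$, $n\ge2$, has degree $d\ge1$. Let $0<\epsilon\le1$,
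$K=100n^2/\epsilon$ and $h=\min(d,\lceil\sqrt n\,\rceil)$. If $\hat q$
satisfies \eqref{res} with $\gamma\le K^{-3}$, then
\[
|\hat c_k-c_k|\le\gamma\,\min\bigl(K^{76h},\,\Gamma K^{29}\bigr)\,
\omega_k(\epsilon)\qquad(1\le k\le n).
\]
In particular this holds for the recurrence \eqref{rec}, in any order of
summation, with $\gamma=2nu$, provided $2nu\le K^{-3}$.
\end{thm}

We have $\Gamma=1$ for $e^x$, and for $\cos x$ regarded as a series in $x^2$.
For $1+\log(1+x)$ we have $\Gamma\le n$. For these series,
$O(\log(n/\epsilon))$ bits bring the error below $\omega_k(\epsilon)$. The
last two are among the examples on which the recurrence did well in
\cite{NV}.

In general the factor $h$ in the exponent is needed. Suppose $h\ge6$, so that
$n\ge26$, and let $\epsilon\le(20n)^{-4}$. In \eqref{ex} take $N=h-2$, and
take the power of two with $\epsilon^{-1/4}\le\lambda<2\epsilon^{-1/4}$. The
polynomial has degree $h$, and $N^2-1\le n$. Its constant $\kappa$ satisfies
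$\kappa\epsilon\le216^2\epsilon^{1/2}<1/2$. By Theorem~\ref{thm:ex}, some
error exceeds $\omega_k(\epsilon)$ whenever $2^{t+3}\le\epsilon^{-(h-3)/4}$.
In the other direction, $K\le\epsilon^{-3/2}$ and $2n\le1/\epsilon$, so
$2nuK^{76h}\le u\epsilon^{-115h}$. We have the following theorem.

\begin{thm}\label{thm:sharp}
Let $h=\min(d,\lceil\sqrt n\,\rceil)\ge6$ and $\epsilon\le(20n)^{-4}$.
Consider the assertion that \eqref{rec}, evaluated from left to right with
$t$-bit numbers, gives $|\hat c_k-c_k|\le\omega_k(\epsilon)$ for all $k\le n$
and all floating point data of degree at most $d$. The assertion is
\[
\text{true if }\ t\ge115\,h\log_2\frac1\epsilon,\qquad
\text{false if }\ t\le\frac{h-3}{4}\log_2\frac1\epsilon-3.
\]
\end{thm}

\section{A stable algorithm}

By Theorem~\ref{thm:main}, it is enough to achieve \eqref{res} with
significands of $B=O(\sqrt n\log(n/\epsilon))$ bits. The recurrence would
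spend order $n^2$ operations on such numbers. We reduce this to the
equivalent of $\Ot(n^{3/2})$, together with $O(n^2)$ operations on exponents.
Costs are bit operations on a random access machine.

\subsection{Multiplication of polynomials}

The method is to hash the exponents, multiply by a fast transform, and
subtract the accidental collisions one at a time. This plan is taken from
\cite{KPS}. Almost linear hashing, which we use in place of reduction modulo
a prime, appears in \cite{BDP}.

Let $f$ and $g$ have degree less than $r$, where $r\ge2$, with $B$-bit
significands and $E'$-bit exponents. Only nonzero coefficients are considered
below. Write
\[
f_i=F_i2^{Be_i},\qquad g_j=G_j2^{Be'_j},\qquad1\le|F_i|,|G_j|<2^{2B},
\]
where $F_i,G_j,e_i,e'_j$ are integers. By running through all pairs, compute
$e^*_k=\max_{i+j=k}(e_i+e'_j)$. If there is no pair with $i+j=k$, the $k$th
coefficient of the product is $0$. Otherwise $[x^k]|f|\,|g|\ge2^{Be^*_k}$,
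while a pair with $e_i+e'_j\le e^*_k-5$ contributes less than
$2^{-B}2^{Be^*_k}$. We discard such pairs. It remains to find the integers
\[
S(k,e)=\sum_{i+j=k,\ e_i+e'_j=e}F_iG_j,\qquad e^*_k-4\le e\le e^*_k.
\]
Rounding $\sum_eS(k,e)2^{Be}$ to $B$ bits then gives a polynomial $\pi$ with
\begin{equation}\label{prod}
|\pi-fg|\le(r+1)2^{-B}|f|\,|g|.
\end{equation}

Put $M=\lceil\sqrt r\,\rceil\ge2$. Let $Q$ be a power of two, of
$O(E'+\log r)$ bits, with $Q\ge M|\Delta|$ for all the differences
$\Delta=e_i+e'_j-e$ that occur. Choose $\alpha$ uniformly from
$\{0,1/Q,\dots,(Q-1)/Q\}$, and set $\chi(e)=\lfloor M\alpha e\rfloor$.
Compute
\[
\Bigl(\sum_iF_ix^iy^{\chi(e_i)}\Bigr)\Bigl(\sum_jG_jx^jy^{\chi(e'_j)}\Bigr)
\quad\text{in }\mathbb Z[x,y]/(y^M-1).
\]
Kronecker substitution and fast integer multiplication \cite{SS} do this
exactly at cost $\Ot(rMB)$. The coefficients of $x^ky^{\chi(e)}$ and
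$x^ky^{\chi(e)-1}$ add up to the sum of $F_iG_j$ over the pairs with $i+j=k$
and
\begin{equation}\label{test}
\chi(e)-\chi(e_i)-\chi(e'_j)\equiv0\text{ or }1\pmod M.
\end{equation}
Every pair with $\Delta=0$ satisfies \eqref{test}. We run through the pairs
again, and subtract $F_iG_j$ whenever \eqref{test} holds and $\Delta\ne0$.
This leaves exactly $S(k,e)$, whatever $\alpha$ was chosen.

If \eqref{test} holds, $\alpha\Delta$ is within $2/M$ of an integer. For
$\Delta\ne0$, the number $\alpha\Delta$ is uniform on a subgroup of
$\mathbb R/\mathbb Z$ of order at least $Q/|\Delta|\ge M$. So \eqref{test}
has probability at most $5/M$. The expected number of subtractions is at most
$25r^2/M$, and each costs $\Ot(B+\log r)$.

\begin{lem}\label{lem:prod}
For $f$ and $g$ as above, a polynomial $\pi$ with $B$-bit significands that
always satisfies \eqref{prod} can be computed at expected cost
$\Ot(r^2E'+r^{3/2}B)$.
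\end{lem}

\subsection{Inversion and forward stability}

Let the data be $b_j=a_j2^{e_j}$ with $|a_j|<2^t$ and $|e_j|<2^E$. Given
$\epsilon$, let $B$ be the least integer such that $\gamma=8n2^{-B}$
satisfies $\gamma K^{76h}\le u^2/4$. Then $\gamma\le K^{-3}$ and
$B=O(t+\sqrt n\log(n/\epsilon))$.

We arrange \eqref{rec} by the divide and conquer scheme of relaxed
multiplication \cite{vdH02}. Pad the data with zeros so that the range of
indices, starting at $0$, has length a power of two between $n+1$ and $2n$.
Keep a $B$-bit accumulator $\sigma_k$ for each index, initially $0$. An
interval of indices of length $r$ is processed as follows, beginning with the
whole range.
\begin{enumerate}
\item If the interval is $\{k\}$, set $c'_k=-\sigma_k$, except that $c'_0=1$,
and return.
\item Process the left half.
\item Use Lemma~\ref{lem:prod} to approximate $\sum_ic'_ib_{k-i}$, with $i$
running over the left half, for all $k$ in the right half. Add the results to
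the $\sigma_k$.
\item Process the right half.
\end{enumerate}
The output $\hat c_k$ is $c'_k$ rounded to $t$ bits.

Each pair $i<k$ is treated exactly once, and each accumulator is rounded at
most $\log_2(2n)\le n$ times. Since
$(1+(2n+1)2^{-B})(1+2^{-B})^n\le1+\gamma$, the series $\sum c'_kx^k$
satisfies \eqref{res}. Theorem~\ref{thm:main} gives
$|c'_k-c_k|\le u^2\omega_k(\epsilon)/4$. Because
$|\hat c_k-c'_k|\le|\fl(c_k)-c'_k|$, we get
\begin{equation}\label{final}
|\hat c_k-c_k|\le\frac{u}{1+u}|c_k|+\frac{u^2}{2}\omega_k(\epsilon).
\end{equation}

By induction on $k$, the values of $\sigma_k$ and the numbers added to it are
integer multiples of $2^{-k2^E}$, of modulus at most $2^{k(t+2^E+2)}$. So
exponents have $E'=O(E+\log(nB))$ bits. There are $O(n/r)$ products of size
$r$ for each power of two $r\le2n$. The expected cost is therefore
\begin{equation}\label{cost}
\sum_r\frac nr\,\Ot(r^2E'+r^{3/2}B)=\Ot(n^2E+n^{3/2}B).
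\end{equation}
Now take $\epsilon=u$. By \eqref{euler}, the right side of \eqref{final} is
at most $(1/(1+u)+u^2/2)\,\omega_k(u)\le\omega_k(u)$. We have the following
theorem.

\begin{thm}\label{thm:alg}
For any data $b_1,\dots,b_n$ with $t$-bit significands and $E$-bit exponents,
the algorithm with $\epsilon=u=2^{-t}$ returns $t$-bit floating point numbers
that always satisfy
\[
|\hat c_k-c_k|\le\omega_k(u)\le[x^k]\frac{u|q^2|\,|b|}{1-u|q|\,|b|}
\qquad(1\le k\le n).
\]
Its expected cost is $\Ot(n^2(t+E))$ bit operations.
\end{thm}

\subsection{Mixed stability}

The perturbation that attains $\omega_k(u)$ may depend on $k$. We can also
make a single perturbation account for the whole output. As in smoothed
analysis (see \cite{CC} for sparse matrices with independent entries), we
first perturb the data at random.

Let $Z$ be the least power of two with $Z\ge n^4/u$. Choose
$\xi_1,\dots,\xi_n$ independently and uniformly from $\{ui/Z:0\le i<Z\}$. Put
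\[
\tilde p=1+\sum_jb_j(1+\xi_j)x^j,\qquad
\Phi_{m,l}(\xi)=[x^l]\tilde p^{\,-m-1},\qquad\Lambda=2nZ/u.
\]
Regard $\Phi_{m,l}$, $l\le n$, as a polynomial in $\xi_j$ with the other
variables fixed. Its degree is at most $n$. Unless it is identically zero, at
most $n$ grid points lie at distance less than $u/(2Z)$ from a root. At the
other grid points its logarithmic derivative is at most $\Lambda$ in modulus.
Thus the inequality $|\partial_j\Phi_{m,l}|\le\Lambda|\Phi_{m,l}|$ fails with
probability at most $n/Z$. With probability at least $1-n^4/Z\ge1-u$, it
holds for all $0\le m<n$ and $1\le j,l\le n$. Assume that it does.

Each partial derivative of order $m$ of $\tilde c_k=\Phi_{0,k}$ is a constant
multiple of some $\Phi_{m,l}$, and $\Phi_{m,0}=1$. Derivatives of order
greater than $n$ vanish. By induction, every derivative of order $m$ is at
most $\Lambda^m|\tilde c_k|$ in modulus. A relative change of at most
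$\epsilon$ in the coefficients of $\tilde p$ moves each $\xi_j$ by at most
$2\epsilon$. For $\epsilon=1/(4n\Lambda)$, Taylor's formula shows that the
quantity $\tilde\omega_k$ belonging to $\tilde p$ satisfies
\[
\tilde\omega_k(\epsilon)\le(e^{2n\Lambda\epsilon}-1)|\tilde c_k|
\le|\tilde c_k|.
\]

Run the algorithm on $\tilde p$ with this $\epsilon$. The coefficients of
$\tilde p$ have at most $2t+1+\log_2Z\le B$ bits, so they are held exactly.
By \eqref{final}, $|\hat c_k-\tilde c_k|\le u|\tilde c_k|$. Since
$\log(1/\epsilon)=O(t+\log n)$, the cost \eqref{cost} has the same order as
before.

\begin{thm}\label{thm:mixed}
For any data with $t$-bit significands and $E$-bit exponents, $t$-bit numbers
$\hat c_1,\dots,\hat c_n$ with the following property can be computed at
expected cost $\Ot(n^2(t+E))$. With probability at least $1-u$, there is one
real series $\tilde p=1+\sum\tilde b_jx^j$, with inverse
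$1+\sum\tilde c_kx^k$, such that
\[
|\tilde b_k-b_k|\le u|b_k|\quad\text{and}\quad
|\hat c_k-\tilde c_k|\le u|\tilde c_k|\qquad(1\le k\le n).
\]
\end{thm}

\section{Conclusions}

Substitution can lose all accuracy on a series whose inverse is well
conditioned in every coefficient computed. In the range covered by
Theorem~\ref{thm:sharp}, the number of bits must be multiplied by a factor of
order $\min(d,\sqrt n)$ to prevent this, and that factor is enough. With
hashed exponents, the higher precision costs no more in expectation, up to
logarithms, than the dense recurrence in the working precision.

The constants are large and have not been optimized, and we make no claim
about practical speed. The lower bound concerns the recurrence \eqref{rec}
only. We do not know whether another method attains \eqref{goal} for all data
with $O(n^2)$ floating point operations in a fixed multiple of the working
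precision.

\end{document}
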